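\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ol}{\overline}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}

\title{Newton-like dynamics and the splitting of the objective function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} The dynamical system
\begin{equation*}\left\{\begin{array}{l}
v(t)\in\partial\phi(x(t))\\
\lambda\dot x(t)+\dot v(t)+v(t)+\nabla\psi(x(t))=0
\end{array}\right.\end{equation*}
depends on how the objective $f=\phi+\psi$ is split into a convex function $\phi$ and a possibly nonconvex function $\psi$ with $L$-Lipschitz gradient. We ask how much of the long time behavior is decided by the splitting when $f$ itself is convex. All splittings with convex $\psi$ turn out to produce the same trajectory, up to an error of $2\|v(0)+\nabla\psi(x(0))\|/\lambda$, uniformly in time, in $L$ and in the dimension. Nevertheless, the splitting decides whether the trajectory is stable. In dimension at least three, an initial error $\eps$ moves the limit in the worst case by at most $\eps$ if $\psi$ is convex and $L\le4\lambda$, by an amount of exact order $1/\log(1/\eps)$ if $\psi$ is convex and $L>4\lambda$, and by an amount of order one if $\psi$ may be nonconvex, however small $L$ is. In the plane, the limit depends H\"older continuously on the initial data whenever $\psi$ is convex.

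\section{Introduction and preliminaries}

Attouch and Svaiter \cite{as} proposed a continuous Levenberg--Marquardt method for monotone inclusions. Abbas, Attouch and Svaiter \cite{aas} adapted it to the minimization of a sum $f=\phi+\psi$ of two convex functions. For a constant damping $\lambda>0$ their system reads
\begin{equation}\label{sys}\left\{\begin{array}{l}
v(t)\in\partial\phi(x(t))\\
\lambda\dot x(t)+\dot v(t)+v(t)+\nabla\psi(x(t))=0.
\end{array}\right.\end{equation}
Bo\c t and Csetnek \cite{bc} removed the convexity of $\psi$. For smooth $\phi$, they proved that bounded trajectories converge to critical points if $f$ is bounded below and has the Kurdyka--\L ojasiewicz property.

In the setting of \cite{bc}, any convex function with Lipschitz gradient may be added to $\phi$ and subtracted from $\psi$. This changes the dynamics, but not the optimization problem. Our purpose is to find out what this choice does to the trajectories on the infinite time horizon. We take $f$ convex, since otherwise the limit can jump under small perturbations even for the gradient flow. The benchmark is then the steepest descent system
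\begin{equation}\label{sd}\lambda\dot x(t)+\partial f(x(t))\ni0,\end{equation}
which involves no splitting and is nonexpansive.

The available stability result for \eqref{sys} is due to Abbas \cite[Theorem 3.1]{abbas}. For convex $\psi$ with $L$-Lipschitz gradient, it bounds the amplification of initial errors on $[0,T]$ by $\exp((1+L/\lambda)T)$. The case $T=+\infty$ is listed there as a direction for future work. For smooth $\phi$, system \eqref{sys} is a mirror flow with kernel $\phi+\frac\lambda2\|\cdot\|^2$. The closest lower bound we know is that of Vansover-Hager, Schliserman, Schlisselberg and Koren \cite{vssk}: discrete mirror descent with a well-conditioned kernel can amplify an error $\eps$ exponentially fast, up to a level that is polylogarithmic in $\eps$. We are not aware of earlier work on the role of the splitting.

We first show that, for convex $\psi$, every trajectory of \eqref{sys} stays forever close to the corresponding trajectory of \eqref{sd}, and to that of any other splitting of this kind (Theorem \ref{th-comp}). The reason is that the mean square distance between exponentially delayed samples of two trajectories cannot increase, apart from a term caused by the initial data. We then determine the worst-case modulus of continuity of the limit as a function of the initial data (Theorems \ref{th-upper} and \ref{th-lower}). In dimension $n\ge3$ the answer is as follows.
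\begin{center}\begin{tabular}{ll}\toprule
splitting of the convex function $f$ & optimal modulus\\\midrule
$\psi$ convex, $L\le4\lambda$ & $\eps$\\
$\psi$ convex, $L>4\lambda$ & $1/\log(1/\eps)$\\
$\psi$ possibly nonconvex, any $L>0$ & none\\\bottomrule
\end{tabular}\end{center}
The first line rests on a computation known from forward-backward methods (see \cite{aa,bdp}). The other two lines are new. They show that the constant $4$ is a true threshold, and that the amplification must stop at the logarithmic level if $\psi$ is convex, but need not stop there otherwise. We also find the optimal moduli for individual problems (Theorem \ref{th-single}), and show that the logarithmic behavior needs three dimensions (Theorem \ref{th-plane}).

We now fix the setting and recall the facts that will be used. For convex analysis we refer to \cite{bauschke}.

\begin{definition}
Let $f:\R^n\to\R\cup\{+\infty\}$ be proper, convex and lower semicontinuous, and assume that it has a minimizer. A \emph{splitting} of $f$ with constant $L>0$ is a decomposition $f=\phi+\psi$ in which $\phi$ is proper, convex and lower semicontinuous, and $\psi:\R^n\to\R$ is differentiable with $L$-Lipschitz gradient. The splitting is called \emph{convex} if $\psi$ is convex.
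\end{definition}

Let $P=(\Id+\lambda^{-1}\partial\phi)^{-1}$. This map is firmly nonexpansive and is the gradient of a convex function. In the variable $z=x+v/\lambda$, system \eqref{sys} becomes (see \cite{aas,aa})
\begin{equation}\label{zsys}
x=P(z),\qquad \dot z=-W(z),\qquad W:=\Id-(\Id-\lambda^{-1}\nabla\psi)\circ P.
\end{equation}
Since $W$ is Lipschitz, it generates a global flow $S(t)$, and $x,v$ are locally Lipschitz. We identify the initial data with $z(0)\in\R^n$. The \emph{residual} of a trajectory is
$$w(t):=v(t)+\nabla\psi(x(t))=\lambda W(z(t))\in\partial f(x(t)).$$
The set $Z=W^{-1}(0)$ of equilibria is mapped by $P$ onto the set of minimizers of $f$.

Dividing $\phi,\psi,v$ and $L$ by $\lambda$ changes neither $x$ nor $z$. We therefore \emph{assume $\lambda=1$ in all lemmas and proofs}.

\begin{lemma}[{\cite[Section 2]{bc}}]\label{l-bc}
Along every trajectory, $\phi(x(\cdot))$ is locally absolutely continuous, and almost everywhere
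\begin{equation}\label{descent}
\frac{d}{dt}\phi(x(t))=\langle v(t),\dot x(t)\rangle,\qquad \frac{d}{dt}f(x(t))\le-\|\dot x(t)\|^2 .
\end{equation}
Moreover, $w(t)\to0$ as $t\to+\infty$.
\end{lemma}

If $F$ is convex with $M$-Lipschitz gradient, then $\Id-\frac2M\nabla F$ is nonexpansive and
\begin{equation}\label{smooth}
F(y)\ge F(x)+\langle\nabla F(x),y-x\rangle+\frac1{2M}\|\nabla F(x)-\nabla F(y)\|^2\quad\forall x,y\in\R^n.
\end{equation}
Our examples rely on the following form of convex interpolation (compare \cite{rock,thg}).

\begin{lemma}\label{l-int}
Let $M>0$, let $(x_i,G_i)_{i\in J}$ be a nonempty family in $\R^n\times\R^n$, and put $\tilde x_i=x_i-G_i/M$. Suppose that there are affine functions $A_i$ with $\nabla A_i=G_i$ and $A_i(\tilde x_j)\le A_j(\tilde x_j)$ for all $i,j\in J$. Then some convex $F:\R^n\to\R$ with $M$-Lipschitz gradient satisfies $\nabla F(x_i)=G_i$ for all $i\in J$.
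\end{lemma}

\begin{proof}
The function $\tilde F=\sup_iA_i$ is proper, convex and lower semicontinuous, and $G_i\in\partial\tilde F(\tilde x_i)$. Its Moreau envelope $F(x)=\min_y\{\tilde F(y)+\frac M2\|x-y\|^2\}$ has the required properties, because for $x=x_i$ the minimum is attained at $\tilde x_i$.
\end{proof}

\section{Asymptotic analysis}

In this section the splitting is arbitrary. For $y\in\dom f$ we use the Bregman distance of \cite{aas,aa},
$$D(t,y)=\tfrac12\|x(t)-y\|^2+\phi(y)-\phi(x(t))-\langle v(t),y-x(t)\rangle\ \ge\ \tfrac12\|x(t)-y\|^2 .$$
By \eqref{descent} and $\dot x+\dot v=-w$, we have almost everywhere
\begin{equation}\label{dD}\partial_tD(t,y)=\langle w(t),y-x(t)\rangle.\end{equation}

\begin{lemma}\label{l-fejer}
Let $z^*\in Z$ and $x^*=P(z^*)$. Then for all $t\ge0$
$$\tfrac12\|x(t)-x^*\|^2+\int_0^t\big(f(x(r))-\min f\big)\,dr\le\tfrac12\|z(0)-z^*\|^2 .$$
\end{lemma}

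\begin{proof}
Since $w\in\partial f(x)$, relation \eqref{dD} gives $\partial_tD(t,x^*)\le\min f-f(x(t))$. Since $v^*=z^*-x^*$ belongs to $\partial\phi(x^*)$,
$$D(0,x^*)\le\tfrac12\|x(0)-x^*\|^2+\langle v(0)-v^*,x(0)-x^*\rangle\le\tfrac12\|z(0)-z^*\|^2.$$
The claim follows by integration.
\end{proof}

We measure the deviation between two trajectories by
$$d_\infty(z_1,z_2):=\sup_{t\ge0}\|P(S(t)z_1)-P(S(t)z_2)\|.$$

\begin{lemma}\label{l-conv}
For every $z_0\in\R^n$, the orbit $S(t)z_0$ converges to a point of $Z$, and $x(t)$ converges to a minimizer $\Pi(z_0)$ of $f$. Moreover, $d_\infty(z_0,z_1)\to0$ as $z_1\to z_0$. In particular, $\Pi$ is continuous.
\end{lemma}

\begin{proof}
By Lemma \ref{l-fejer}, $x$ is bounded. As $w\to0$, the function $z=x+w-\nabla\psi(x)$ has a cluster point $\ol z=\lim_k z(t_k)$ in $Z$. Lemma \ref{l-fejer}, applied from time $t_k$ on with $z^*=\ol z$, shows that $x(t)\to P(\ol z)$. Hence $z(t)\to\ol z$.

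Given $\eta>0$, choose $T$ with $\|S(T)z_0-\ol z\|<\eta$. If $z_1$ is near $z_0$, then $\|S(T)z_1-\ol z\|<\eta$ and the two trajectories are $\eta$-close on $[0,T]$. After time $T$ both stay within distance $\eta$ of $P(\ol z)$.
\end{proof}

\section{Comparison of the trajectories when the splittings are convex}

For $t\ge0$ consider the probability measure $\mu_t$ on $[0,t]$ given by
$$\int h\,d\mu_t=e^{-t}h(0)+\int_0^te^{r-t}h(r)\,dr .$$
For continuous $h$ one has
\begin{equation}\label{dmu}\frac d{dt}\int h\,d\mu_t=h(t)-\int h\,d\mu_t.\end{equation}
The inequalities in the next lemma involve $f$, but not the splitting.

\begin{lemma}\label{l-avg}
Let $x$ be a trajectory of \eqref{sys} for a convex splitting, with $x_0=x(0)$ and $w_0=w(0)$. Alternatively, let $x$ be the solution of \eqref{sd} starting from $x_0$, and let $w_0\in\partial f(x_0)$. Then for all $t\ge0$ and $y\in\dom f$:
\begin{enumerate}
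\item[(i)] $\|x(t)-x_0\|\le t\|w_0\|$;
\item[(ii)] $\displaystyle\|x(t)-y\|^2\le\int\Big(\|x(r)-y\|^2+2f(y)-2f(x(r))\Big)d\mu_t(r)+2e^{-t}\langle w_0,x_0-y\rangle$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The inequality in \eqref{descent} also holds for \eqref{sd} (see \cite{brezis}). Hence
$$\|x(t)-x_0\|^2\le t\int_0^t\|\dot x\|^2dr\le t\big(f(x_0)-f(x(t))\big)\le t\|w_0\|\,\|x(t)-x_0\|.$$

(ii) Put $H(t)=\frac12\|x(t)-y\|^2+f(y)-f(x(t))$. For \eqref{sys}, the convexity of $\psi$ gives at every time
$$D+\langle w,y-x\rangle=\tfrac12\|x-y\|^2+\phi(y)-\phi(x)+\langle\nabla\psi(x),y-x\rangle\le H .$$
In view of \eqref{dD}, this yields
$$\partial_tD+D\le H\ \text{ almost everywhere},\qquad D(0,y)\le H(0)+\langle w_0,x_0-y\rangle .$$
For \eqref{sd} both relations hold with $D=\frac12\|x-y\|^2$, by the subgradient inequality. In either case integration gives $D(t,y)\le\int H\,d\mu_t+e^{-t}\langle w_0,x_0-y\rangle$, which implies (ii).
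\end{proof}

\begin{theorem}\label{th-comp}
Let $x_1,x_2$ be trajectories of \eqref{sys} for two possibly different convex splittings of $f$ and the same $\lambda$. Let $u_1,u_2$ be their initial residuals. Then
\begin{equation}\label{comp}
\|x_1(t)-x_2(t)\|\le\|x_1(0)-x_2(0)\|+\frac{\|u_1\|+\|u_2\|}{\lambda}\qquad\forall t\ge0 .
\end{equation}
The same holds if $x_2$ solves \eqref{sd} and $u_2\in\partial f(x_2(0))$.
\end{theorem}

\begin{proof}
Set $\Delta=\|x_1(0)-x_2(0)\|$ and $F_i(t)=\int f(x_i(r))\,d\mu_t(r)$, and define
\begin{gather*}
G(t)=\iint\|x_1(r)-x_2(s)\|^2\,d\mu_t(r)\,d\mu_t(s),\\
B_1(t)=\int\|x_1(t)-x_2(s)\|^2d\mu_t(s),\qquad B_2(t)=\int\|x_1(r)-x_2(t)\|^2d\mu_t(r).
\end{gather*}
Expanding the square and using \eqref{dmu}, we find $\dot G=B_1+B_2-2G$.

Let $E_i(t)=2e^{-t}\big(\Delta\|u_i\|+t\|u_1\|\|u_2\|\big)$. By Lemma \ref{l-avg}(i),
$$2e^{-t}\langle u_1,x_1(0)-x_2(s)\rangle\le E_1(t)\qquad\text{for }0\le s\le t,$$
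and likewise with the indices exchanged. Apply Lemma \ref{l-avg}(ii) to $x_1$ with $y=x_2(s)$ and integrate with respect to $\mu_t(ds)$. Together with the symmetric argument, this gives
\begin{equation}\label{B}
B_1\le G+2(F_2-F_1)+E_1,\qquad B_2\le G+2(F_1-F_2)+E_2 .
\end{equation}
The function values cancel in the sum, so $\dot G\le E_1+E_2$. Consequently
$$\frac d{dt}(G+E_1+E_2)\le4e^{-t}\|u_1\|\|u_2\|,$$
and therefore
\begin{equation}\label{G}
G+E_1+E_2\le\Delta^2+2\Delta(\|u_1\|+\|u_2\|)+4\|u_1\|\|u_2\|\le\big(\Delta+\|u_1\|+\|u_2\|\big)^2 .
\end{equation}

It remains to remove the averages. Since $f(x_2(\cdot))$ is nonincreasing, $f(x_2(t))\le F_2(t)$. Lemma \ref{l-avg}(ii) for $x_1$ with $y=x_2(t)$, followed by \eqref{B}, yields
$$\|x_1(t)-x_2(t)\|^2\le B_2+2(F_2-F_1)+E_1\le G+E_1+E_2 .$$
The conclusion follows from \eqref{G}.
\end{proof}

\begin{remark}
Doubling the variables in a variational inequality is a classical way to compare gradient flows and their discretizations (see \cite{nsv}). What is particular to \eqref{sys} is that the average with respect to $\mu_t$ eliminates $\phi$. The proof uses neither the value of $L$ nor the dimension.
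\end{remark}

\begin{remark}
The order $1/\lambda$ in \eqref{comp} is optimal. For $f(x)=x^2/2$ and $x(0)=1$, the choices $\phi=0$ and $\phi=f$ give the trajectories $e^{-t/\lambda}$ and $e^{-t/(\lambda+1)}$. At $t=\lambda$ their distance is asymptotic to $1/(e\lambda)$ as $\lambda\to+\infty$.

The convexity of $\psi$ is also needed. Take $f(\xi_1,\xi_2)=\eta\xi_1^2/2$ with $0<\eta\le L$, and start from $(1,0)$. The limit is $(0,0)$ for $\phi=0$ and $(0,L/(2\lambda+L))$ for $\phi=\frac L4(\xi_1+\xi_2)^2$, while the initial residual has the arbitrarily small norm $\eta$.
\end{remark}

\section{Stability rates}

In this section we fix one convex splitting. For $\kappa\ge4$ we write
$$a_*(\kappa)=\frac{(\kappa-4)^2}{8(\kappa-2)}=\frac{\kappa^2}{8(\kappa-2)}-1 .$$

\begin{lemma}\label{l-rates}
Let the splitting be convex and $L\ge4$. Then:
\begin{enumerate}
\item[(i)] $W$ is $L$-Lipschitz, and $\|S(t)z_1-S(t)z_2\|\le e^{a_*(L)t}\|z_1-z_2\|$ for all $t\ge0$;
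\item[(ii)] if $\|z(0)-z^*\|\le R$ for some $z^*\in Z$, then for all $t\ge0$
$$(t+1)\|w(t)\|^2+\int_0^tr\|w(r)\|^2dr\le2L^3R^2.$$
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $\Id-\nabla\psi=(1-\frac L2)\Id+\frac L2N$ with $N$ nonexpansive. So $\Id-\nabla\psi$ is $(L-1)$-Lipschitz and $W$ is $L$-Lipschitz. Put $\xi=z_1-z_2$ and $p=P(z_1)-P(z_2)$. Since $\langle p,\xi\rangle\ge\|p\|^2$,
$$-\langle W(z_1)-W(z_2),\xi\rangle\le-\|\xi\|^2-\Big(\frac L2-1\Big)\|p\|^2+\frac L2\|p\|\|\xi\|\le a_*(L)\|\xi\|^2,$$
where we maximized over $\|p\|$. Gronwall's lemma gives the claim.

(ii) From $w=z-(\Id-\nabla\psi)(x)$ and $\dot z=-w$ we get $\|\dot w+w\|\le L\|\dot x\|$. Hence $\frac d{dt}\|w\|^2+\|w\|^2\le L^2\|\dot x\|^2$, and so
\begin{equation}\label{wt}\frac d{dt}\big((t+1)\|w\|^2\big)+t\|w\|^2\le L^2(t+1)\|\dot x\|^2 .\end{equation}
We have $\|w(0)\|\le LR$, and thus $f(x(0))-\min f\le LR^2$. By \eqref{descent}, integration by parts and Lemma \ref{l-fejer},
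$$\int_0^\infty(t+1)\|\dot x\|^2dt\le f(x(0))-\min f+\int_0^\infty\big(f(x)-\min f\big)dt\le\Big(L+\frac12\Big)R^2 .$$
Integrating \eqref{wt} gives the bound $L^2(L+\frac32)R^2\le2L^3R^2$.
\end{proof}

\begin{theorem}\label{th-upper}
Consider a convex splitting with constant $L$ and put $\kappa=L/\lambda$.
\begin{enumerate}
\item[(i)] If $\kappa\le4$ or $n=1$, then $d_\infty(z_1,z_2)\le\|z_1-z_2\|$ for all $z_1,z_2\in\R^n$.
\item[(ii)] Let $\kappa>4$. If
\begin{equation}\label{data}z^*\in Z,\qquad\|z_1-z^*\|\le R,\qquad\|z_2-z^*\|\le R,\qquad\|z_1-z_2\|\le\eps\end{equation}
with $0<\eps<R$, then
$$d_\infty(z_1,z_2)\le\sqrt{R\eps}+\frac{8a_*(\kappa)\kappa^{3/2}R}{\log(R/\eps)} .$$
\item[(iii)] For every bounded set $K\subseteq\R^n$, as $\eps\to0$,
$$\sup\{d_\infty(z_1,z_2):z_1,z_2\in K,\ \|z_1-z_2\|\le\eps\}=o\big(1/\log(1/\eps)\big).$$
\end{enumerate}
\end{theorem}

\begin{proof}
(i) If $L\le4$, use Lemma \ref{l-rates}(i) with the constant $4$. If $n=1$, then $W=(\Id-P)+\psi'\circ P$ is nondecreasing.

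(ii) Let $a_*=a_*(L)$ and $T=\log(R/\eps)/(2a_*)$. By Lemma \ref{l-rates}(ii), there is a time $t_0\in[0,T]$ at which the two residuals satisfy $\|w_1\|^2+\|w_2\|^2\le8L^3R^2/T^2$. Hence
$$\|w_1(t_0)\|+\|w_2(t_0)\|\le4L^{3/2}R/T.$$
Up to time $t_0$, the distance between the trajectories is at most $e^{a_*T}\eps=\sqrt{R\eps}$. After time $t_0$, it is at most $\sqrt{R\eps}+4L^{3/2}R/T$ by Theorem \ref{th-comp}.

(iii) We may assume $L>4$. Let $z_1^k,z_2^k\in K$ and $\|z_1^k-z_2^k\|\le\eps_k\to0$. After passing to a subsequence, both sequences converge to some $z_0$. Given $R>0$, Lemma \ref{l-conv} provides $t_1$ and $z^*\in Z$ with $\|S(t_1)z_0-z^*\|<R$. We use Lemma \ref{l-rates}(i) on $[0,t_1]$, and (ii) with $\eps=e^{a_*t_1}\eps_k$ afterwards. This gives
$$\limsup_{k\to+\infty}d_\infty(z_1^k,z_2^k)\log(1/\eps_k)\le8a_*L^{3/2}R,$$
and $R$ is arbitrary.
\end{proof}

In the plane the limit is much more stable, because the flow does not increase area. We combine Theorem \ref{th-comp} with an argument on orthogonal trajectories in the spirit of Olech \cite{olech}.

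\begin{theorem}\label{th-plane}
Let $n=2$ and consider a convex splitting with $\kappa=L/\lambda>4$. If \eqref{data} holds with $0<\eps<R$, then $\|\Pi(z_1)-\Pi(z_2)\|\le20\kappa\sqrt{R\eps}$.
\end{theorem}

\begin{proof}
Put $\eta=4L\sqrt{R\eps}$ and $q(\sigma)=z_1+\sigma(z_2-z_1)$ for $\sigma\in[0,1]$. If $\|W(q(\sigma))\|\le2\eta$ for some $\sigma$, then $\|W(z_1)\|+\|W(z_2)\|\le4\eta+L\eps$. Theorem \ref{th-comp} then gives the bound $4\eta+(L+1)\eps\le5\eta$, as required. We may thus assume that $2\eta<\|W(q(\sigma))\|\le LR$ for all $\sigma$. By Lemma \ref{l-rates}(ii), there is $T$ with $\|W(S(T)q(\sigma))\|<\eta/2$ for all $\sigma$.

Let $P_j,\psi_j$ be mollifications of $P,\psi$, and let $W_j=\Id-(\Id-\nabla\psi_j)\circ P_j$, with flow $S_j$. The fields $W_j$ are smooth and $L$-Lipschitz, and they converge uniformly to $W$. The Jacobian $P_j'$ is symmetric with eigenvalues in $[0,1]$. Hence
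$$\operatorname{div}W_j=\tr(\Id-P_j')+\tr\big(\nabla^2\psi_j(P_j)P_j'\big)\ge0,$$
so the Jacobian determinant of $S_j(t)$ lies in $(0,1]$ for $t\ge0$. For large $j$ and all $\sigma$,
\begin{equation}\label{ends}2\eta<\|W_j(q(\sigma))\|\le2LR,\qquad\|W_j(S_j(T)q(\sigma))\|<\eta/2 .\end{equation}

We construct a curve $\Gamma(\sigma)=S_j(\tau(\sigma))q(\sigma)$ orthogonal to $W_j$. Choose $\tau(0)\in(0,T)$ with $\|W_j(\Gamma(0))\|=\eta$. Let $Q$ be the Jacobian of $S_j(\tau)$ at $q(\sigma)$, and let $\tau$ solve
$$\tau'=\frac{\langle Q(z_2-z_1),W_j(\Gamma)\rangle}{\|W_j(\Gamma)\|^2}.$$
Then $\Gamma'=Q(z_2-z_1)-\tau'W_j(\Gamma)$ is orthogonal to $W_j(\Gamma)=QW_j(q(\sigma))$. As long as $\eta/2<\|W_j(\Gamma)\|<2\eta$, relation \eqref{ends} keeps $\tau$ in $(0,T)$, and
$$\|\Gamma'\|\,\|W_j(\Gamma)\|=\big|\det\big(Q(z_2-z_1),QW_j(q(\sigma))\big)\big|\le2LR\eps .$$
Thus $\|\Gamma'\|\le4LR\eps/\eta=\eta/(4L)$, which in turn keeps $\|W_j(\Gamma)\|$ in $[3\eta/4,5\eta/4]$. So $\tau$ exists on all of $[0,1]$ and these bounds hold there.

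Letting $j\to+\infty$ along a subsequence, we obtain $t_1,t_2\in[0,T]$ with
$$\|S(t_1)z_1-S(t_2)z_2\|\le\eta/(4L),\qquad\|W(S(t_i)z_i)\|\le5\eta/4\quad(i=1,2).$$
Since $\Pi$ is constant along orbits, Theorem \ref{th-comp} gives $\|\Pi(z_1)-\Pi(z_2)\|\le3\eta$.
\end{proof}

\section{Sharpness of the rates and nonconvex splittings}

We identify $\R^3$ with $\R\times\C$, where $\langle\xi,\xi'\rangle=\re(\ol\xi\xi')$ on $\C$. Our examples have two trajectories which form a widening double helix and end on two parallel segments. That rotating coefficients can destabilize a linear system is classical \cite{my}. Here the rotation has to come from time-independent convex functions, and the separation has to survive in the limit. The next lemma shows that very little curvature along the axis is enough to ensure convexity.

\begin{lemma}\label{l-helix}
Given $a,b,C>0$, $\sigma\in[0,a+b]$ and $\tau\in(0,1]$, there is $\delta_0>0$ with the following property. Let $0<\delta\le\delta_0$ and $M>0$. Let $s,g:I\to\R$ and $\zeta,c:I\to\C$ be $C^1$ functions on an interval $I$, and put $\tilde s=s-g/M$ and $\tilde\zeta=\zeta-c/M$. Assume that for all $\theta,r\in I$:
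\begin{enumerate}
\item[(a)] $\tilde s'(\theta)\ge\frac14e^{\sigma\theta}$ and $g'(\theta)\ge\delta e^{(a+b-\sigma)\theta}$;
\item[(b)] $|\tilde\zeta(\theta)|,|\tilde\zeta'(\theta)|\le C\delta e^{a\theta}$ and $|c(\theta)|,|c'(\theta)|\le C\delta e^{b\theta}$;
\item[(c)] $\langle c(r),\tilde\zeta(\theta)\rangle\ge0$ if $|\theta-r|\le\tau$.
\end{enumerate}
Then some convex $F:\R^3\to\R$ with $M$-Lipschitz gradient satisfies
$$\nabla F(s(\theta),\pm\zeta(\theta))=(g(\theta),\pm c(\theta))\qquad\forall\theta\in I.$$
\end{lemma}

\begin{proof}
Let $F_0$ be a primitive of $g\tilde s'+\langle c,\tilde\zeta'\rangle$. We apply Lemma \ref{l-int} to the affine functions
$$A_{r,\pm}(y)=F_0(r)+\big\langle(g(r),\pm c(r)),\,y-(\tilde s(r),\pm\tilde\zeta(r))\big\rangle.$$
Its hypothesis reads $J_1+J_2\ge0$ for equal signs and $J_1+J_2+J_3\ge0$ for opposite signs, where
$$J_1=\int_r^\theta\!\!\int_r^ug'(u_1)\tilde s'(u)\,du_1\,du,\qquad J_2=\int_r^\theta\!\!\int_r^u\langle c'(u_1),\tilde\zeta'(u)\rangle\,du_1\,du,\qquad J_3=2\langle c(r),\tilde\zeta(\theta)\rangle.$$
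Put $m=\max\{\theta,r\}$, $d=\min\{1,|\theta-r|\}$ and $E=d^2e^{(a+b)m}$. For either order of $\theta$ and $r$, the terms $J_1$ and $J_2$ are integrals over a positively oriented triangle. The part of this triangle in $[m-d,m]^2$ has area $d^2/2$. Hence (a), (b) and (c) give
$$J_1\ge\frac\delta8e^{-(a+b)}E,\qquad|J_2|\le C^2\delta^2\max\Big\{1,\frac1a\Big\}\max\Big\{1,\frac1b\Big\}E,\qquad J_3\ge-\frac{2C^2\delta^2}{\tau^2}E .$$
For the last bound, note that $J_3<0$ forces $d\ge\tau$. So $J_1$ dominates when $\delta$ is small.
\end{proof}

We treat two cases in parallel. In both, $\phi$ and $h$ are convex functions whose gradients are $M$-Lipschitz and $L$-Lipschitz, respectively.
\begin{itemize}
\item \emph{Case A:} $L>4$ and $\psi=h$.
\item \emph{Case B:} $L>0$, $M=L$ and $\psi=h-\phi$.
\end{itemize}
In Case B the objective $f=h$ is convex. Moreover, $\nabla\psi$ is $L$-Lipschitz, because $\nabla h-\frac L2\Id$ and $\nabla\phi-\frac L2\Id$ are $\frac L2$-Lipschitz.

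\begin{lemma}\label{l-fork}
In either case there are $a,M,\delta_0>0$ and $C\ge1$, depending only on $L$, such that for all $\delta\in(0,\delta_0]$ and $T\ge1$ one can find $\phi,h$ on $\R^3$ and two trajectories $x_\pm$, with limits $\ol x_\pm$, for which:
\begin{enumerate}
\item[(i)] $\|z_+(0)-z_-(0)\|\le Ce^{-aT}$ and $\|\ol x_+-\ol x_-\|=2\delta$;
\item[(ii)] the closure $\Gamma$ of the union of the two trajectories has diameter at most $C\ell$, where $\ell=T$ in Case A and $\ell=1$ in Case B;
\item[(iii)] $\nabla\phi$ and $\nabla h$ vanish at $\ol x_\pm$ and map $\Gamma$ into the cone $\{(g,c)\in\R\times\C:|c|\le-C\delta g\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Constants denoted by $C$ may change from line to line, but never depend on $\delta$ or $T$.

\emph{The transversal motion.} Fix a smooth $\chi:\R\to[0,1]$ with $\chi=1$ on $(-\infty,-1]$ and $\chi=0$ on $[0,+\infty)$. In each case we will choose $\beta,\nu\in\C$ with
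$$\re\beta>0,\qquad a:=-\re\frac{\nu}{1+\beta}>0.$$
Define $p$ and $\zeta$ by
\begin{equation}\label{trans}p=(1+\chi\beta)\zeta,\qquad p'=-\chi\nu\zeta,\qquad p(0)=\delta .\end{equation}
This is a linear differential equation for $p$, with a constant coefficient on $(-\infty,-1]$. Thus $\zeta$ never vanishes, $\zeta=\delta$ on $[0,1]$, and $|\zeta|,|\zeta'|\le C\delta e^{a\theta}$ and $|\zeta'/\zeta|\le C$ on $(-\infty,1]$.

Condition (c) of Lemma \ref{l-helix} holds whenever
\begin{equation}\label{crit}c=\rho\gamma\zeta,\qquad\gamma\in\C,\qquad\rho:I\to[0,+\infty),\qquad\re\gamma-\rho|\gamma|^2/M\ge c_0>0 .\end{equation}
Indeed, in that case
$$\langle c(r),\tilde\zeta(\theta)\rangle=\rho(r)|\zeta(r)|^2\re\left[\Big(\ol\gamma-\frac{\rho(\theta)|\gamma|^2}M\Big)\frac{\zeta(\theta)}{\zeta(r)}\right].$$
The first factor in the bracket has real part at least $c_0$ and modulus at most $|\gamma|$. The second differs from $1$ by at most $e^{C|\theta-r|}-1$. So $\tau$ can be chosen in terms of $c_0$, $\gamma$ and $C$.

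In both cases we will construct, on an interval $I=[-T,\theta_1]$, curves $X_\pm=(s,\pm\zeta)$ and a Lipschitz function $k$ such that
\begin{equation}\label{clock}
k\cdot\big(X_\pm+\nabla\phi(X_\pm)\big)'=-\nabla f(X_\pm),\qquad k>0\text{ on }[-T,\theta_1),\qquad k(\theta_1)=0 .
\end{equation}
The solution of $\dot\theta=k(\theta)$ with $\theta(0)=-T$ then tends to $\theta_1$. Hence $x_\pm(t)=X_\pm(\theta(t))$ are trajectories of \eqref{sys} with limits $X_\pm(\theta_1)$.

\emph{Case A.} Since $L>4$, there is $\vartheta\in(0,\pi/2)$ with $\cos\vartheta=L/(2L-4)$. For $\beta_0=i\tan\vartheta$ and $\gamma_0=\frac L2(1-e^{i\vartheta})$ we have
$$\re\frac{1-\gamma_0}{1+\beta_0}=\Big(1-\frac L2\Big)\cos^2\vartheta+\frac L2\cos\vartheta=1+a_*(L)>1 .$$
The point $\gamma_0$ lies on the boundary of the disc $\{\re\gamma>|\gamma|^2/L\}$. Choose $\gamma$ in this disc and $\beta$ with $\re\beta>0$, close to $\gamma_0$ and $\beta_0$, and put $\nu=\beta+\gamma$. Then $a=\re\frac{1-\gamma}{1+\beta}-1>0$. Fix $M>\max\{4,|\beta|^2/\re\beta\}$ and define
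$$s(\theta)=\theta-\frac{(a+1)\delta}{2a^2}e^{2a\theta},\qquad g(\theta)=-\frac12+\frac\delta{2a}e^{2a\theta}+\frac12\max\{\theta,0\}^2 .$$
For small $\delta$ we have $g\le-\frac14$ on $(-\infty,0]$, and $g$ has a unique zero $\theta_1\in(0,1)$. Moreover, $g'\ge\delta e^{2a\theta}$ and $s'-g'/4\ge\frac14$ on $(-\infty,1]$.

We apply Lemma \ref{l-helix} twice with $b=a$ and $\sigma=0$, once with the constant $M$ and once with $L$. Condition (c) follows from \eqref{crit}. We obtain $\phi$ and $h$ with
$$\nabla\phi(X_\pm)=(g,\pm\chi\beta\zeta),\qquad\nabla h(X_\pm)=(g,\pm\chi\gamma\zeta).$$
The first component of \eqref{clock} holds with $k=-2g/(s'+g')$. For $\theta\le0$ one has $s'+g'=1-\frac\delta ae^{2a\theta}=-2g$, so $k=1$. For $\theta\ge0$ one has $\chi=0$. The second component of \eqref{clock} therefore follows from \eqref{trans}.

\emph{Case B.} Take $\beta=\frac L4(1+i)$, so that $\re\beta>|\beta|^2/L$. Take $\nu=-(2+i\omega)(1+\beta)$, with $\omega>0$ so large that $\re\nu>0$. Then $a=2$. Put
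$$\theta_1=1,\qquad s(\theta)=e^\theta,\qquad k_0(\theta)=\frac{e^{1-\theta}-1}{1+L/2}.$$
For small $\delta$, Lemma \ref{l-helix} with $(a,b,\sigma)=(2,2,1)$ and $M=L$ gives $\phi$ with
$$\nabla\phi(X_\pm)=\Big(\frac L2(e^\theta-e),\ \pm\chi\beta\zeta\Big).$$
Next choose $M_T\ge2$ with $e^{1+T}/M_T\le\min\{1,\re\nu/(2|\nu|^2)\}$. We apply the lemma with $(a,b,\sigma)=(2,1,1)$ and the constant $M_T$ to $g=e^\theta-e$ and $c=k_0\chi\nu\zeta$. Condition (a) holds for $\delta\le1/e$. Since $|k_0|,|k_0'|\le e^{1-\theta}$ on $I$, condition (b) holds with a constant independent of $T$, and \eqref{crit} holds with $c_0=\frac12\re\nu$. So the admissible range of $\delta$ does not depend on $T$. We obtain a convex $h_0$ with $M_T$-Lipschitz gradient and
$$\nabla h_0(X_\pm)=(e^\theta-e,\ \pm k_0\chi\nu\zeta)=-k_0\cdot\big(X_\pm+\nabla\phi(X_\pm)\big)'.$$
Hence $h=(L/M_T)h_0$ has $L$-Lipschitz gradient, and \eqref{clock} holds with $k=(L/M_T)k_0$.

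\emph{Conclusion.} In both cases $\|z_+(0)-z_-(0)\|=2|p(-T)|$ and $\ol x_\pm=(s(\theta_1),\pm\delta)$, which gives (i). Statement (ii) follows from the formulas for $s$. For $\theta\le0$, the first components of $\nabla\phi$ and of $\nabla h$ (of $\nabla h_0$ in Case B) are bounded above by a negative constant, while the second components have modulus at most $C\delta$. For $\theta\in[0,\theta_1]$, the second components vanish, and the first ones are nonpositive and vanish at $\theta_1$. This proves (iii).
\end{proof}

Replacing $\phi$ and $h$ by $\rho^2\phi(\cdot/\rho)$ and $\rho^2h(\cdot/\rho)$, with $\rho>0$, preserves $M$ and $L$ and multiplies all trajectories by $\rho$. The examples extend to $n>3$ by letting the functions be independent of the remaining variables.

\begin{theorem}\label{th-lower}
Let $n\ge3$ and $L,\lambda>0$. There is $c_1>0$, depending only on $L/\lambda$, such that the following holds for all sufficiently small $\eps>0$.
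\begin{enumerate}
\item[(i)] If $L>4\lambda$, there are a convex objective, a convex splitting with constant $L$, and points $z_1,z_2$ satisfying \eqref{data} with $R=1$, such that
$$\|\Pi(z_1)-\Pi(z_2)\|\ge\frac{c_1}{\log(1/\eps)} .$$
\item[(ii)] For every value of $L/\lambda$, there are a convex objective, a splitting with constant $L$, and points $z_1,z_2$ satisfying \eqref{data} with $R=1$, such that
$$\|\Pi(z_1)-\Pi(z_2)\|\ge c_1.$$
\end{enumerate}
In both statements $\nabla\phi$ is Lipschitz, with a constant independent of $\eps$.
\end{theorem}

\begin{proof}
Apply Lemma \ref{l-fork} with $\delta=\delta_0$ and $T=a^{-1}\log(C/\eps)$, in Case A for (i) and in Case B for (ii). The point $z^*=\ol x_+$ belongs to $Z$, and $\|z_\pm(0)-z^*\|\le(1+M)C\ell$. After rescaling by $\rho=1/((1+M)C\ell)\le1$, condition \eqref{data} holds with $R=1$. The distance between the limits becomes $2\delta_0/((1+M)C\ell)$.
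\end{proof}

In Theorem \ref{th-lower} the problem depends on $\eps$. We finally glue infinitely many of these examples into one. This shows that Theorem \ref{th-upper}(iii) and the continuity statement of Lemma \ref{l-conv} cannot be improved either.

\begin{theorem}\label{th-single}
Let $n\ge3$ and $L,\lambda>0$, and let $\varrho:(0,+\infty)\to(0,+\infty)$ be nondecreasing with $\varrho(\eps)\to0$ as $\eps\to0$. Then there are a convex objective, a splitting with constant $L$ and Lipschitz $\nabla\phi$, and bounded sequences $(z_j^+)$, $(z_j^-)$ such that
$$0<\|z_j^+-z_j^-\|\to0,\qquad\frac{\|\Pi(z_j^+)-\Pi(z_j^-)\|}{\varrho(\|z_j^+-z_j^-\|)}\to+\infty .$$
If $L>4\lambda$ and $\varrho(\eps)\log(1/\eps)\to0$, the splitting can be chosen convex. In particular, for every $L>4\lambda$ there is a smooth convex splitting whose limit map is not locally H\"older continuous.
\end{theorem}

\begin{proof}
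We work in $\R^3$, using Case B for the first assertion and Case A for the second. Choose unit vectors $e_j$, $j\ge1$, with $d_j:=\inf_{i\ne j}\|e_i-e_j\|>0$. Choose $\delta_j\in(0,\delta_0]$ with $C\delta_j\le d_j/8$. Take the example of Lemma \ref{l-fork} with parameters $\delta_j$ and $T_j$, and rescale it by $\rho_j=d_j^2/(8C\ell_j)\le1$. By the assumption on $\varrho$, we can take $T_j\ge j$ so large that
\begin{equation}\label{Tj}2\delta_j\rho_j\ge j\,\varrho(Ce^{-aT_j}).\end{equation}
Move the example rigidly so that the point $\ol x_+$ and the direction $(-1,0)$ both become $e_j$. Denote the resulting objects by $\phi_j,h_j,\Gamma_j$. Then $\Gamma_j$ lies in the ball of radius $d_j^2/8$ around $e_j$, so these sets are pairwise disjoint. By Lemma \ref{l-fork}(iii), every nonzero value $G$ of $\nabla\phi_j$ or $\nabla h_j$ on $\Gamma_j$ satisfies
\begin{equation}\label{dir}\big\|G/\|G\|-e_j\big\|\le d_j/8 .\end{equation}

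We claim that a single convex $\phi$ with $M$-Lipschitz gradient satisfies $\nabla\phi=\nabla\phi_j$ on every $\Gamma_j$. Normalize $\phi_j(e_j)=0$. For $x\in\Gamma_j$ put
$$G_x=\nabla\phi_j(x),\qquad\tilde x=x-G_x/M,\qquad A_x=\phi_j(x)-\frac{\|G_x\|^2}{2M}+\langle G_x,\,\cdot-\tilde x\rangle .$$
For $x,y\in\Gamma_j$, inequality \eqref{smooth} says precisely that $A_x(\tilde y)\le A_y(\tilde y)$. Since $e_j\in\Gamma_j$, $\tilde e_j=e_j$ and $A_{e_j}=0$, it follows that
$$A_x(e_j)\le0\le A_x(\tilde x)\qquad\forall x\in\Gamma_j.$$
Now let $x\in\Gamma_j$ and $y\in\Gamma_i$ with $i\ne j$, and put $d=\|e_i-e_j\|$. The map $\Id-\nabla\phi_i/M$ is nonexpansive and fixes $e_i$, so $\|\tilde y-e_i\|\le d^2/8$. From $\langle e_j,e_i-e_j\rangle=-d^2/2$ and \eqref{dir} we get
$$A_x(\tilde y)\le\langle G_x,\tilde y-e_j\rangle\le\|G_x\|\Big(-\frac{d^2}2+\frac{d^2}8+\frac{d^2}8\Big)\le0\le A_y(\tilde y).$$
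Lemma \ref{l-int} proves the claim.

The same argument gives a convex $h$ with $L$-Lipschitz gradient and $\nabla h=\nabla h_j$ on every $\Gamma_j$. Define $\psi$ as in Case A or B. The points $e_j$ minimize $\phi+\psi$, and all the pairs of trajectories solve the resulting system. Their initial points $z_j^\pm$ are bounded and distinct, and the conclusion follows from \eqref{Tj} and Lemma \ref{l-fork}(i).
\end{proof}

\begin{remark}
In Case A the distance $\|z_+(t)-z_-(t)\|$ grows exactly like $e^{at}$ on $[0,T-1]$, and $a$ can be taken arbitrarily close to $a_*(L)$. Hence $a_*(L/\lambda)$ is the optimal exponent for stability on finite intervals when $n\ge3$ and $L>4\lambda$. We have not determined the best H\"older exponent in the plane, nor the optimal dependence on $L/\lambda$ of the constant in Theorem \ref{th-upper}(ii).
\end{remark}

\end{document}
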